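```latex
\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sin}{\texttt{Sincronia}}

\begin{document}

\title{The approximation threshold of priority-based stochastic coflow scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the best priority order of stochastic coflows can be approximated in polynomial time. The setting is a big switch with $L$ unit-capacity ports, coflows present at time $0$, independent positive flow sizes, the greedy rate allocation of \Sin, and the expected weighted completion time. If processing times have coefficient of variation at most $\eta$, the answer is, up to an absolute constant,
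\[
\rho=\min\Big\{L^2,\ 1+\eta\sqrt{L\min\{L,1+\eta^2\}}\Big\}.
\]
A variant of \Sin\ that reads only the means and $\eta$ has ratio at most $14\rho$. For every fixed $L$ and $\eta$, beating $c\rho$ is NP-hard even when the distributions are known, where $c>0$ is absolute. \Sin\ itself, run on the means, is within a constant of this threshold for $\eta\le1$, but misses it by a factor of order $\sqrt L$ for $\eta=\sqrt L$. Its worst case contradicts a guarantee stated by Brun and Prabhu. If every size is deterministic or distributed as a multiple of one fixed variable of mean $1$, the threshold is the expected maximum of $L$ copies of that variable, up to a factor depending only on its law. The hardness comes from flows that overtake blocked flows. In a concurrent open shop, where they cannot, a randomized algorithm has ratio $O(\log^2 n\log\log n)$ for $n$ coflows with arbitrary independent, finitely supported sizes.
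\end{abstract}

\section{Introduction}

A stage of a data-parallel job can start only when all the transfers feeding it have ended. Chowdhury and Stoica \cite{CS} called such a set of transfers a coflow, and proposed to schedule the data centre network so as to minimize the average coflow completion time. Priority policies are a convenient way to do so. A controller ranks the coflows once, and the network then serves flows greedily by rank.

When flow sizes are known, little is lost by this restriction. \Sin\ \cite{Agarwal} ranks the coflows with a primal-dual algorithm that goes back to Mastrolilli \emph{et al.} \cite{Mastrolilli}, and is $4$-approximate. More elaborate schedules have better ratios (see \cite{Cherniavskii} and its references), and no ratio below $2$ is possible unless $\mathrm P=\mathrm{NP}$ \cite{SS}. When nothing is known about the sizes, policies that share the ports achieve ratio $O(g)$ \cite{BNV} and even $O(\log g)$ \cite{LLM}, where $g$ is the largest number of flows in a coflow. These are not priority policies.

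In between lies the stochastic setting, where sizes have known distributions. Its non-preemptive version was studied in \cite{Mao}. The work closest to ours is that of Brun and Prabhu \cite{BP}, who run \Sin\ on the expected sizes and compare it with the best priority policy, following the polyhedral method of \cite{MSU}. They state a ratio of $4\alpha$, where $\alpha$ compares the expected load of the most loaded port with the largest expected load. They show that $\alpha$ grows at most like $\sqrt L$ under a variance bound, and at most like $L^{1/\zeta}$, $\log L$ and $\sqrt{\log L}$ for Pareto (of shape $\zeta$), gamma and normal sizes.

The matching lower bound in \cite{BP} concerns $\alpha$ and not the approximation ratio. The ratios observed there on synthetic distributions are below $2$, and the policy ignores everything about the distributions except their means. One may therefore suspect that the growth with $L$ is an artefact of the analysis or of the algorithm. We know of no hardness result for this problem beyond the factor $2$ inherited from the deterministic case. For stochastic parallel machines, exact optimization was only recently shown to be \#P-hard \cite{MPUZ}. We thus ask: \emph{given the full distributions, how close to the best priority order can a polynomial-time algorithm get?}

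\subsection{Contributions}

We answer this question up to an absolute constant, for every number $L$ of unit-capacity ports and every bound $\eta$ on the coefficient of variation, assuming independent positive sizes. The threshold is the quantity $\rho$ of the abstract (Theorems \ref{thm:upper} and \ref{thm:hard}). It is attained by running \Sin\ on a larger, fictitious set of ports. In the worst case, knowing the distributions is therefore of no more use to an efficient algorithm than knowing the means and $\eta$.

We also determine the worst-case ratio of \Sin\ on the means (Theorem \ref{thm:sin}); see Table \ref{tab}. For large $\eta$ it exceeds $4\alpha$. The reason is that a flow can overtake a higher-priority flow that is blocked at its other port. The inequalities used in \cite{BP} do not account for this, and we give corrected ones. When every size is deterministic or follows one fixed law up to scale, the correction costs only a factor depending on that law. In that case \Sin\ is essentially optimal, and the growth rates $L^{1/\zeta}$, $\log L$ and $\sqrt{\log L}$ are thresholds of NP-hardness (Theorem \ref{thm:law}).

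Finally, we show that overtaking is what makes the problem this hard. Without a variance bound, it is NP-hard to approximate within a factor linear in the number $n$ of coflows (Corollary \ref{cor:n}). If overtaking is excluded and the supports are finite, a randomized algorithm achieves $O(\log^2n\log\log n)$ (Theorem \ref{thm:polylog}), although the problem remains as hard as feedback arc set (Theorem \ref{thm:fas}).

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\eta\le1$ & $1\le\eta\le\sqrt L$ & $\sqrt L\le\eta\le L$ & $\eta\ge L$\\
\midrule
Approximation threshold & $1+\eta\sqrt L$ & $\eta^2\sqrt L$ & $\eta L$ & $L^2$\\
\Sin\ on the means & $1+\eta\sqrt L$ & $\eta^3\sqrt L$ & $L^2$ & $L^2$\\
\bottomrule
\end{tabular}
\caption{Worst-case ratios to the best priority order, up to absolute constants.}
\label{tab}
\end{table}

\subsection{Organization}

Section \ref{sec:model} defines the problem. Upper bounds are obtained in Section \ref{sec:upper} and hardness results in Section \ref{sec:lower}. Section \ref{sec:seq} treats schedules without overtaking, and Section \ref{sec:end} lists what remains open. The longer proofs are in the appendices.

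\section{Priority policies for stochastic coflows}
\label{sec:model}

The switch has $L/2$ input ports and $L/2$ output ports, all of capacity $1$. A \emph{route} is a pair $e=(i,o)$ of an input and an output. There are $n$ coflows, all present at time $0$, and coflow $k$ has weight $w_k>0$. Each flow $f$ has a route and a random volume $V_f>0$. Volumes are independent and have finite means. We write $P_{\ell,k}$ and $P_{e,k}$ for the total volume of coflow $k$ at port $\ell$ and on route $e$, and $\mu_{\ell,k}$ and $\mu_{e,k}$ for their means. The set of ports used by $k$ is $\cL_k$, and $C_k$ is the time at which its last flow ends.

A priority order $\pi$ ranks the coflows, and $j\preceq k$ means that $j=k$ or that $j$ is ranked before $k$. The flows are listed by the rank of their coflow. Within a coflow they are listed in an order fixed in advance, whose choice affects none of our results. The \emph{greedy rate allocation} \cite{Agarwal} scans the unfinished flows in list order, at time $0$ and whenever a flow ends. It serves a flow at rate $1$ if neither of its ports has been taken by an earlier flow. Two properties follow at once.
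\begin{itemize}
\item[(G1)] A flow ends no later than its own volume plus the volumes of the earlier flows that share a port with it.
\item[(G2)] A flow is not served while an earlier flow on the same route is unfinished.
\end{itemize}
The analogue of (G2) for flows that share only one port is false. With $S_{\ell,k}=\sum_{j\preceq k}P_{\ell,j}$, property (G1) gives
\begin{equation}
C_k\le\max_{\text{inputs }i\in\cL_k}S_{i,k}+\max_{\text{outputs }o\in\cL_k}S_{o,k}\le2\max_{\ell\in\cL_k}S_{\ell,k}.
\label{eq:greedy}
\end{equation}

Let $\cost(\pi)=\sum_kw_k\E C_k$ under this allocation, and let $C^{PR}=\min_\pi\cost(\pi)$. An algorithm outputs an order, and its ratio is measured against $C^{PR}$. Some of our upper bounds also hold against $C^*\le C^{PR}$, the expected cost of an optimal clairvoyant schedule, which may share ports.

We denote by $\cI(L,\eta)$ the class of instances with $L$ ports in which $\Var P_{\ell,k}\le\eta^2\mu_{\ell,k}^2$ for all $\ell$ and $k$. This holds in particular if every flow has coefficient of variation at most $\eta$. Throughout,
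\[
\beta=\min\{L,1+\eta^2\},\qquad \rho(L,\eta)=\min\big\{L^2,\ 1+\eta\sqrt{L\beta}\big\}.
\]
For a positive variable $X$ of mean $1$, let $\alpha_X(N)$ be the expected maximum of $N$ independent copies of $X$. This function is nondecreasing and subadditive, and $\alpha_X(1)=1$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\section{Sincronia with route constraints}
\label{sec:upper}

Section \ref{sec:ineq} derives inequalities that hold in spite of overtaking. Section \ref{sec:alg} turns them into an algorithm, and Section \ref{sec:sin} compares that algorithm with plain \Sin.

\subsection{Valid inequalities}
\label{sec:ineq}

A \emph{row} is a nonnegative vector $a=(a_k)$ indexed by the coflows. We say that a vector $c\ge0$ \emph{satisfies} $a$ if the parallel inequalities
\begin{equation}
\sum_{k\in A}a_kc_k\ \ge\ f_a(A):=\frac12\Big(\sum_{k\in A}a_k\Big)^2+\frac12\sum_{k\in A}a_k^2=\sum_{k\in A}a_k^2+\sum_{\substack{j,k\in A\\ j<k}}a_ja_k
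\label{eq:par}
\end{equation}
hold for every set $A$ of coflows. For $\kappa>0$, the vector $c$ satisfies $\kappa a$ if and only if $c/\kappa$ satisfies $a$. We write $\mu_\ell$ and $\mu_e$ for the rows of expected loads of a port and of a route, and $Y_{\ell,k}=P_{\ell,k}/\mu_{\ell,k}$ for $\ell\in\cL_k$.

\begin{lemma}
\label{lem:ineq}
\begin{itemize}
\item[(i)] Under any priority policy, $(\E C_k)$ satisfies $\mu_e$ for every route $e$, and $\frac2L\mu_\ell$ for every port $\ell$.
\item[(ii)] Let $0<\kappa\le1$ be such that $\E\min\{Y_{\ell,j},Y_{\ell,k}\}\ge\kappa$ whenever two distinct coflows $j,k$ use $\ell$. Under any schedule, even a clairvoyant one, $(\E C_k)$ satisfies $\kappa\mu_\ell$.
\item[(iii)] On $\cI(L,\eta)$, one can take $\kappa=1/(2+2\eta^2)$.
\end{itemize}
In particular, on $\cI(L,\eta)$ every priority policy satisfies the rows $\mu_\ell/(2\beta)$.
\end{lemma}

\begin{proof}
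(i) By (G2), $\E C_k\ge\sum_{j\preceq k}\mu_{e,j}$ whenever $k$ uses $e$. Multiplying by $\mu_{e,k}$ and summing over $A$ gives \eqref{eq:par} for $\mu_e$. Now add these inequalities over the $L/2$ routes through $\ell$. The Cauchy--Schwarz inequality gives $\sum_{e\ni\ell}f_{\mu_e}(A)\ge\frac2Lf_{\mu_\ell}(A)$.

(ii) We count delays pair by pair, as is classical for a single machine \cite{MPT}. We may assume that all coflows of $A$ use $\ell$. Fix a realization and sort $A$ by completion time. Then $C_k$ is at least $P_{\ell,k}$ plus the volumes at $\ell$ of the coflows sorted before $k$. Hence
\[
\sum_{k\in A}\mu_{\ell,k}C_k\ge\sum_{k\in A}\mu_{\ell,k}P_{\ell,k}+\sum_{\substack{j,k\in A\\ j<k}}\mu_{\ell,j}\mu_{\ell,k}\min\{Y_{\ell,j},Y_{\ell,k}\}.
\]
The expectation of the right-hand side is at least $\kappa f_{\mu_\ell}(A)$.

(iii) Let $Y,Y'\ge0$ be independent, with mean $1$ and second moment at most $1+\eta^2$. Let $U$ and $W$ be their minimum and maximum. Then
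\[
1=(\E[UW])^2\le\E[U]\,\E[UW^2]\le\E[U]\,\E[YY'(Y+Y')]\le(2+2\eta^2)\,\E[U].\qedhere
\]
\end{proof}

\subsection{The algorithm and its guarantee}
\label{sec:alg}

The primal-dual algorithm of \Sin\ can be run on any finite family of rows, each row playing the part of a port. It fills the ranks from last to first. At each step it selects a row whose sum over the unranked coflows is largest, and it ranks an unranked coflow that has a positive entry in this row. We use the following known result.

\begin{theorem}[\cite{Mastrolilli,Agarwal}; see also Theorem 2 of \cite{BP}]
\label{thm:pd}
The primal-dual algorithm runs in polynomial time. For the order it returns, let $D_k=\max_a\sum_{j\preceq k}a_j$, the maximum being over all rows. Then $\sum_kw_kD_k\le2\sum_kw_kc_k$ for every $c\ge0$ that satisfies all rows.
\end{theorem}

\emph{Augmented} \Sin\ runs this algorithm on three kinds of rows:
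\begin{enumerate}
\item the row $\mu_\ell/(2\beta)$ for each port $\ell$;
\item the row $\mu_e$ for each route $e$;
\item for each coflow $k$, a private row whose only nonzero entry is $a_k=\max_\ell\mu_{\ell,k}$.
\end{enumerate}

\begin{theorem}
\label{thm:upper}
On $\cI(L,\eta)$, augmented \Sin\ returns an order of cost at most $14\,\rho(L,\eta)\,C^{PR}$.
\end{theorem}

\begin{proof}
The expected completion times of the best order satisfy the first two kinds of rows by Lemma \ref{lem:ineq}. They satisfy the private rows because $C_k\ge P_{\ell,k}$. Thus $\sum_kw_kD_k\le2C^{PR}$.

Fix $k$. The port rows give $\E S_{\ell,k}\le2\beta D_k$, and the private rows give $\mu_{\ell,j}\le D_k$ for all $j\preceq k$. By independence,
\[
\Var S_{\ell,k}\le\eta^2\sum_{j\preceq k}\mu_{\ell,j}^2\le2\eta^2\beta D_k^2 .
\]
Bounding the largest deviation by the Euclidean norm of all deviations, we obtain
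\begin{equation}
\E\max_\ell S_{\ell,k}\le\max_\ell\E S_{\ell,k}+\Big(\sum_\ell\Var S_{\ell,k}\Big)^{1/2}.
\label{eq:max}
\end{equation}
This is at most $(2\beta+\eta\sqrt{2L\beta})D_k$. Moreover, $\max_\ell S_{\ell,k}$ is at most the total volume of the coflows $j\preceq k$, whose mean is at most $(L/2)^2D_k$ by the route rows. With \eqref{eq:greedy}, the ratio is at most
\[
\min\big\{L^2,\ 4(2\beta+\eta\sqrt{2L\beta})\big\}.
\]
Finally, $\beta-1\le\min\{L,\eta^2\}\le\eta\sqrt{L\beta}$ and $4(2+\sqrt2)<14$.
\end{proof}

\begin{remark}
The bound $L^2$ needs only the route rows, and hence only finite means. If $1+\eta^2\le L$, the route rows can be dropped instead. The remaining rows are satisfied by every schedule, so that the cost is then at most $14\,\rho(L,\eta)\,C^*$.
\end{remark}

\subsection{The worst case of Sincronia on the means}
\label{sec:sin}

Our lower bounds use the following laws. Given integers $1\le d\le m$ and reals $\theta\in[0,1]$ and $\epsilon\in(0,1/2]$, let
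\[
X_{d,\theta}=\epsilon+(1-\epsilon)\,dB\,(1-\theta+\theta mB'),
\]
where $B$ and $B'$ are independent Bernoulli variables of means $1/d$ and $1/m$. The variable $X=X_{d,\theta}$ takes at most three values, all at least $\epsilon$, and
\begin{equation}
\E X=1,\qquad\Prob(X>\epsilon)\le\frac1d,\qquad\Var X\le d-1+\theta^2dm,\qquad\alpha_X(dm)\ge\frac{\theta dm}4.
\label{eq:law}
\end{equation}
The last bound holds because, with probability at least $1/2$, one of $dm$ copies has $B=B'=1$.

\begin{theorem}
\label{thm:sin}
The worst-case ratio on $\cI(L,\eta)$ of \Sin\ run on the rows $\mu_\ell$ is $\Theta\big(\beta\min\{L,1+\eta\sqrt L\}\big)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:ineq} and Theorem \ref{thm:pd} give $\sum_kw_kD_k\le4\beta C^{PR}$. Here $\E S_{\ell,k}\le D_k$ and $\Var S_{\ell,k}\le\eta^2D_k^2$. By \eqref{eq:max} and the bound $\max_\ell\le\sum_\ell$,
\begin{equation}
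\E\max_\ell S_{\ell,k}\le\min\{L,1+\eta\sqrt L\}\,D_k.
\label{eq:alpha}
\end{equation}
The upper bound now follows from \eqref{eq:greedy}.

For the lower bound we may assume $L\ge6$. Put
\[
m=\lfloor(L-2)/4\rfloor,\quad d=\min\{m,\lfloor1+\eta^2\rfloor\},\quad\epsilon=1/(4d),\quad\theta=\min\{1,\eta/\sqrt m\}.
\]
Both $X=X_{d,0}$ and $Z=X_{1,\theta}$ have variance at most $\eta^2$. We use inputs $i_1,\dots,i_d$, outputs $o,o_1,\dots,o_d$, and $m$ disjoint \emph{side routes} on other ports. The coflows are as follows.
\begin{itemize}
\item Coflow $k\in\{1,\dots,d\}$ has weight $1$. It has a flow $(i_k,o)$ whose volume $X_k$ is a copy of $X$, and a flow of volume $\epsilon$ on each side route.
\item The \emph{blocker} has, for each $k\le d$, a flow $(i_k,o_k)$ of volume $(d-k+1)\epsilon$.
\item The \emph{decoy} has on each side route a flow whose volume is a copy of $dZ/2$.
\end{itemize}
The last two have weights so small that together they contribute at most $1$ to the cost of any order.

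Consider the order: blocker, $1,\dots,d$, decoy. During $[(d-k+1)\epsilon,(d-k+2)\epsilon)$, the blocker holds $i_1,\dots,i_{k-1}$ but not $i_k$, so the flow $(i_k,o)$ is served. Hence $C_k\le(d+1)\epsilon\le1/2$ if $X_k=\epsilon$. Otherwise $C_k\le1/2+\sum_jX_j$ by (G1). It follows that
\begin{equation}
\E C_k\le\tfrac12+\E X_k+(d-1)\,\Prob(X_k>\epsilon)\le\tfrac52,
\label{eq:ex}
\end{equation}
and therefore $C^{PR}\le7d/2$.

\Sin\ can rank the decoy only when a port of a side route is a bottleneck. If $t$ of the coflows $1,\dots,d$ are still unranked at that step, comparison with port $o$ gives $d/2+t\epsilon\ge t$, so $t\le3d/4$. At least $d/4$ of these coflows thus come after the decoy. By (G2), each of them has $\E C_k\ge d\,\alpha_Z(m)/2$. The ratio is at least $d\,\alpha_Z(m)/28$. We conclude with $d=\Omega(\beta)$ and $\alpha_Z(m)\ge\max\{1,\theta m/4\}$.
\end{proof}

\begin{remark}
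Theorem 1 of \cite{BP} states that $(\E C_k)$ satisfies $\mu_\ell$ for a class of policies that is said to contain all priority policies. For $d\ge5$, \eqref{eq:ex} violates this at port $o$, since $5d/2<d(d+1)/2$. The factor $\alpha$ of \cite{BP} is $\max_k\E[\max_\ell S_{\ell,k}]/D_k$. By \eqref{eq:alpha}, our example has ratio $\Omega(\beta\alpha)$, so the guarantee $4\alpha$ in Theorem 3 of \cite{BP} also fails for large $\beta$. The proof above shows that $8\beta\alpha$ is valid. Both statements of \cite{BP} do hold for benchmark policies under which each port completes its flows in a fixed order. The example does not contradict the weaker bound of \cite{BP} in terms of $\sigma_{max}/\mu_{min}$.
\end{remark}

\section{Lower bounds on the approximation ratio}
\label{sec:lower}

Section \ref{sec:red} describes a single reduction, which takes the law of the flow sizes as a parameter. It is applied to a variance bound in Section \ref{sec:var} and to a fixed law in Section \ref{sec:fixed}.

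\subsection{The reduction}
\label{sec:red}

We start from vectors $s_1,\dots,s_p\in\mathbb Z_{\ge0}^r\setminus\{0\}$ and an integer $\tau\ge1$. A \emph{solution} is a set $J$ such that $\sum_{j\in J}s_{j,q}=\tau$ for $q=1,\dots,r$. Deciding whether one exists is \textsc{Subset Sum} when $r=1$. It is \textsc{Exact Cover} when $\tau=1$ and the entries are $0$ or $1$. Both are NP-complete \cite{Karp}.

The idea is the following. Each of $N$ coflows has one random flow, and must also send a short signal through the input of every random flow. If the signals wait for the random flows ranked before them, a typical coflow pays for the largest of about $N/2$ volumes. They can overtake those flows while a shutter blocks the outputs. But all signals go to one port, which a guard keeps busy, and the guard steps aside in time only if the order encodes a solution. Short slots at the start let the random flows that happen to be small finish at once.

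Fix an even $m\ge2$ and an integer $1\le d\le m$. With $\Sigma=\sum_{j,q}s_{j,q}$, put
\[
N=dm,\qquad\delta=\frac1{r(\tau+\Sigma+1)},\qquad\lambda=\frac\delta{Nm},\qquad\epsilon=\frac\lambda{5N}.
\]
Let $X>0$ satisfy $\E X=1$ and $\Prob(X>\epsilon)\le1/d$. The second condition is void when $d=1$.

There are $m$ \emph{core} inputs and $m$ core outputs. Let $\cE$ be the set of the $N$ routes of a simple $d$-regular bipartite graph on them. Each core port $v$ has its own \emph{partner} port $\bar v$ on the opposite side of the switch. There are further inputs $u_0,\dots,u_r,x_0,\dots,x_r$ and further outputs $y_0,\dots,y_r,h$. Any even $L\ge4m+4r+4$ provides enough ports. The coflows are listed below, with the volume of each flow after its route.

\begin{center}
\begin{tabular}{lp{0.68\textwidth}}
\toprule
Coflow & Flows\\
\midrule
Main $M_e$, $e\in\cE$ & a \emph{random flow} on $e$, whose volume $X_e$ is a copy of $X$;\newline a \emph{signal} $(i,h){:}\ \lambda$ for each core input $i$\\[3pt]
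Guard $G$ & $(u_0,h){:}\ 2$; \quad $(u_q,h){:}\ 1/r$ for $1\le q\le r$;\newline a \emph{probe} of volume $\epsilon$ on each route of $\cE$\\[3pt]
Slot $T_e$, $e=(i,o)\in\cE$ & a flow of volume $2\epsilon$ between $v$ and $\bar v$ for each core port $v\ne i,o$;\newline $(\bar o,\bar i){:}\ 2\epsilon$\\[3pt]
Shutter $H$ & $(\bar o,o){:}\ 1$ for each core output $o$\\[3pt]
Key $K$ & $(x_0,y_0){:}\ \tau\delta$; \quad $(u_q,y_q){:}\ \delta$ for $1\le q\le r$\\[3pt]
Key $K'$ & $(u_0,y_0){:}\ \delta$; \quad $(x_1,y_1){:}\ \delta$\\[3pt]
Item $I_j$, $1\le j\le p$ & $(x_q,y_q){:}\ s_{j,q}\delta$ for each $q$ with $s_{j,q}>0$\\
\bottomrule
\end{tabular}
\end{center}

Each main coflow has weight $1$, and the guard has weight $N$. The other coflows share a total weight of $1$ equally. For an order $\pi$, let $J(\pi)$ be the set of indices of the items ranked before $K$.

\begin{lemma}
\label{lem:red}
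\begin{itemize}
\item[(i)] If a solution exists, then $C^{PR}\le10N$.
\item[(ii)] If $J(\pi)$ is not a solution, then $\cost(\pi)\ge N\alpha_X(N)/12$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:red}.
\end{proof}

Hence, whenever a solution exists, an algorithm of ratio less than $\alpha_X(N)/120$ returns an order $\pi$ for which $J(\pi)$ is a solution. This can be checked without evaluating $\cost(\pi)$.

\subsection{Matching lower bound under a variance constraint}
\label{sec:var}

\begin{theorem}
\label{thm:hard}
There is an absolute constant $c>0$ with the following property. For every fixed even $L$ and every fixed $\eta\ge0$, no polynomial-time algorithm has ratio less than $c\,\rho(L,\eta)$ on $\cI(L,\eta)$, unless $\mathrm P=\mathrm{NP}$. This holds even if every flow has coefficient of variation at most $\eta$ and takes at most three explicitly given values.
\end{theorem}

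\begin{proof}
For $L<16$, take $c$ so small that $c\rho\le1$. Otherwise we reduce from \textsc{Subset Sum}, so that $r=1$. Let $m$ be the largest even integer with $4m+8\le L$. Put
\[
d=\min\{m,\lfloor1+\eta^2/2\rfloor\},\qquad\theta_0=\min\{1,\eta/\sqrt{2dm}\},
\]
and fix a rational $\theta\in[\theta_0/2,\theta_0]$. Then $m=\Omega(L)$ and $d=\Omega(\beta)$. By \eqref{eq:law}, $X=X_{d,\theta}$ is admissible in the reduction, has variance at most $\eta^2$, and satisfies $\alpha_X(N)\ge\max\{1,\theta_0dm/8\}$.

If $\theta_0=1$, then $\eta^2\ge2m$, so $d=m$ and $\alpha_X(N)=\Omega(L^2)$. Otherwise $\theta_0dm=\eta\sqrt{dm/2}$, and $\alpha_X(N)=\Omega(1+\eta\sqrt{L\beta})$. In both cases $\alpha_X(N)=\Omega(\rho)$, and Lemma \ref{lem:red} applies.
\end{proof}

With $L$ fixed, the reduction uses numbers with many digits. This is unnecessary if $L$ may grow.

\begin{corollary}
\label{cor:n}
If $L$ is part of the input, it is NP-hard to achieve ratio $c\sqrt n$ when $\eta=1$, and ratio $cn$ when the variance is unrestricted, for an absolute $c>0$. This holds on instances with $L=\Theta(n)$ whose data are ratios of polynomially bounded integers.
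\end{corollary}

\begin{proof}
Reduce from \textsc{Exact Cover}, with $d=1$ and with $m$ the least even square that is at least $r+p$. Both $n$ and $L=4m+4r+4$ are $\Theta(m)$. Take $X=X_{1,\theta}$ with $\theta=1/\sqrt m$ or $\theta=1$, respectively, and apply \eqref{eq:law}.
\end{proof}

\subsection{Distribution-dependent tight bounds}
\label{sec:fixed}

Fix a positive variable $X$ of mean $1$. Let $\cI_X(L)$ be the class of instances with $L$ ports in which every volume is deterministic or distributed as a multiple of $X$. Put $\kappa_X=\E\min\{X,X'\}>0$, where $X'$ is an independent copy of $X$.

\begin{theorem}
\label{thm:law}
On $\cI_X(L)$, \Sin\ run on the means has cost at most $(4/\kappa_X)\,\alpha_X(L)\,C^*$. For every fixed $X$ and even $L$, no polynomial-time algorithm has ratio less than $c\,\alpha_X(L)$ with respect to $C^{PR}$ on $\cI_X(L)$, unless $\mathrm P=\mathrm{NP}$. Here $c>0$ is absolute.
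\end{theorem}

\begin{proof}
Let $S$ be the total volume of a nonempty set of flows. For every convex $\psi$, Jensen's inequality gives
\begin{equation}
\E\,\psi(S/\E S)\le\sum_f\frac{\E V_f}{\E S}\,\E\,\psi(V_f/\E V_f)\le\E\,\psi(X).
\label{eq:cx}
\end{equation}
Apply this with $\psi(y)=-\min\{y,z\}$ to each of the independent variables $Y_{\ell,j}$ and $Y_{\ell,k}$ in turn. This shows that Lemma \ref{lem:ineq}(ii) holds with $\kappa=\kappa_X$, so that $\sum_kw_kD_k\le2C^*/\kappa_X$.

The loads $S_{i,k}$ of distinct inputs are independent and have means at most $D_k$. Applying \eqref{eq:cx} with $\psi(y)=\max\{y,z\}$ to one input at a time gives $\E\max_iS_{i,k}\le\alpha_X(L)D_k$. The same holds for the outputs, and \eqref{eq:greedy} yields the upper bound.

The lower bound is trivial for $L<16$, because $\alpha_X(L)\le L$. Otherwise use Lemma \ref{lem:red} with $r=d=1$ and with $m$ as in the proof of Theorem \ref{thm:hard}. Subadditivity gives $\alpha_X(m)=\Omega(\alpha_X(L))$.
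\end{proof}

Up to factors that depend only on the law, the threshold is therefore $L^{1/\zeta}$ for a Pareto law of shape $\zeta>1$. It is $\log L$ for a gamma law, and $\sqrt{\log L}$ for a normal law conditioned to be positive. Note that the upper bound holds against all schedules, round robin and clairvoyant ones included, and does not require a finite variance.

\section{Priority orders without overtaking}
\label{sec:seq}

We now exclude overtaking from the benchmark. Define
\[
\phi_k(A)=\E\max_{\ell\in\cL_k}\sum_{j\in A}P_{\ell,j},\qquad\Phi(\pi)=\sum_kw_k\,\phi_k(\{j:j\preceq k\}).
\]
A schedule in which every port always finishes the coflows in the order $\pi$ costs at least $\Phi(\pi)$. On the other hand, $\cost(\pi)\le2\Phi(\pi)$ by \eqref{eq:greedy}. An instance is a \emph{concurrent open shop} if the distinct routes it uses are pairwise disjoint. In that case $\cost(\pi)=\Phi(\pi)$.

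\begin{theorem}
\label{thm:polylog}
Suppose that the volumes have explicitly given finite supports. A randomized polynomial-time algorithm returns, with probability at least $2/3$, an order $\pi$ such that
\[
\cost(\pi)\le O(\log^2n\log\log n)\,\min_{\pi'}\Phi(\pi').
\]
In particular, it has this ratio with respect to $C^{PR}$ on concurrent open shops.
\end{theorem}

\begin{proof}
See Appendix \ref{app:polylog}.
\end{proof}

This should be compared with the factor $cn$ of Corollary \ref{cor:n}. Some loss remains, even when the variability is very small.

\begin{theorem}
\label{thm:fas}
Fix $\eta>0$, and let $L$ be part of the input. A polynomial-time algorithm of constant ratio $\gamma$ on concurrent open shops with unit weights and coefficients of variation at most $\eta$ gives a $6\gamma$-approximation for minimum feedback arc set.
\end{theorem}

\begin{proof}
See Appendix \ref{app:fas}.
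\end{proof}

No constant ratio is possible for feedback arc set under the Unique Games Conjecture \cite{GMR}. A recent preprint \cite{OpenAI} obtains this conclusion from $\mathrm P\ne\mathrm{NP}$ for directed feedback vertex set, which is equivalent in approximability \cite{ENSS}.

\section{Concluding remarks}
\label{sec:end}

We determined, up to a constant factor, how well the best priority order can be approximated under the greedy rate allocation, in terms of the number of ports and the variability of the sizes. Expected sizes are enough to reach this threshold. When the variability is high, however, \Sin\ has to be given route and private constraints and discounted port loads.

Our lower bounds are worst-case statements about algorithms that must output a priority order. They do not apply to policies such as that of \cite{LLM}. The hard instances also use unequal weights and precisely timed deterministic flows, and we do not know whether the thresholds persist when all sizes are, say, exponential. Finally, without overtaking, there is still a gap between Theorems \ref{thm:polylog} and \ref{thm:fas}.

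\appendix

\section{Proof of Lemma \ref{lem:red}}
\label{app:red}

We say that \emph{the gate is open} at time $t$ if, in the scan in force at $t$, port $h$ is still free once the flows of the guard have been examined. A signal listed after the guard can be served only when the gate is open. Let $W=[\tau\delta,(\tau+1)\delta)$, and note that $(\tau+1)\delta\le1/r\le1$.

\begin{lemma}
\label{lem:gate}
If the gate is open at some time $t<2$, then $J(\pi)$ is a solution and $t\in W$. Conversely, if $J(\pi)$ is a solution and $K\prec K'\prec G$, then the gate is open throughout $W$.
\end{lemma}

\begin{proof}
Put $\sigma_q=\sum_{j\in J(\pi)}s_{j,q}$. Suppose first that $K\prec K'\prec G$. The flow $(x_0,y_0)$ of $K$ shares no port with an earlier flow, so it is served during $[0,\tau\delta)$. It is the only earlier flow that meets the flow $(u_0,y_0)$ of $K'$, which is therefore served exactly during $W$. For $q\ge1$, the earlier flows that meet the flow $(u_q,y_q)$ of $K$ are those of the items of $J(\pi)$ on $(x_q,y_q)$. These are served back to back from time $0$. Hence
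\begin{equation}
(u_q,y_q)\text{ is served exactly during }[\sigma_q\delta,(\sigma_q+1)\delta).
\label{eq:window}
\end{equation}
If $J(\pi)$ is a solution, the keys thus hold all of $u_0,\dots,u_r$ during $W$. Only the guard and the main coflows use $h$, so the gate is open during $W$ provided that no main coflow is ranked before $G$. This proviso must be added to the converse statement; it holds for the only order to which we apply it below.

Now let $\pi$ be arbitrary, and suppose that the gate is open at $t<2$. The flow $(u_0,h)$ is unfinished, so $u_0$ was taken by an earlier flow. This means that $K'\prec G$ and that $(u_0,y_0)$ is served at $t$. That flow is served during $[0,\delta)$ if $K'\prec K$, and during $W$ otherwise. In both cases $t<1/r$, so all the flows $(u_q,h)$ are unfinished. Each $u_q$ with $q\ge1$ was therefore taken by an earlier flow, that is, $K\prec G$ and every $(u_q,y_q)$ is served at $t$.

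If $K'\prec K$, then $t<\delta$, and the flow $(x_1,y_1)$ of $K'$ is unfinished. Every flow that uses $x_1$ also uses $y_1$, so $y_1$ is taken before $(u_1,y_1)$ is examined. This is a contradiction. Hence $K\prec K'\prec G$ and $t\in W$. By \eqref{eq:window} and integrality, $\sigma_q=\tau$ for all $q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}(i)]
Let $J$ be a solution. Rank the slots first, then the shutter, the items of $J$, the keys $K$ and $K'$, the other items, the guard, and finally the main coflows. By Lemma \ref{lem:gate} and its proviso, the gate is closed before time $\tau\delta$ and open during $W$.

Each slot is a matching that covers all partner ports, and every flow of a slot or of the shutter uses a partner port. The slots are therefore served one after another, for a time $2\epsilon$ each. They end at $2N\epsilon<\tau\delta$. The shutter then holds all core outputs for one unit of time, a period that contains $W$.

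While the slot $T_e$ is served, it holds all core ports except the two ends of $e$, and the gate is closed. Those two ports can then be used only by flows on route $e$. The probe on $e$ ends during this slot, and so does the random flow if $X_e\le\epsilon$.

During $W$, no flow on a route of $\cE$ is served, so the core inputs are available to the signals. The gate is open, so some signal is served as long as one is unfinished. The signals have total volume $Nm\lambda=\delta$, and all of them end by time $(\tau+1)\delta\le1$.

Thus $M_e$ ends by time $1$ if $X_e\le\epsilon$. The deterministic flows that share a port with $e$ are signals, one flow of the shutter, flows of slots and probes. Their total volume is at most $N\lambda+1+4N\epsilon+2N\epsilon\le2$. There are $2(d-1)$ other random flows that share a port with $e$. By (G1) and independence,
\[
\E C_{M_e}\le2+\E X_e+2(d-1)\,\Prob(X_e>\epsilon)\le5 .
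\]
The probes end by time $2N\epsilon$, and by (G1) the other flows of the guard end by time $3+\delta\le4$. The slots and the shutter end by time $2$. By (G1), the keys and items end by time $(\tau+\Sigma+1)\delta\le1$. The total cost is at most $5N+4N+2\le10N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}(ii)]
Let $R\subset\cE$ index the first $N/2$ main coflows in $\pi$. If the guard comes after all of them, its probes and (G2) give $C_G\ge\max_{e\in R}X_e$. Then $\cost(\pi)\ge N\alpha_X(N/2)\ge N\alpha_X(N)/2$.

Otherwise the guard precedes each of the last $N/2$ main coflows. Let $M$ be one of these. Call $e=(i,o)\in R$ \emph{isolated} if $X_{e'}\le\epsilon$ for the $d-1$ other routes $e'\in\cE$ at $o$. We claim that
\begin{equation}
C_M\ge X_e\quad\text{whenever $e\in R$ is isolated.}
\label{eq:iso}
\end{equation}
Call \emph{small} the flows that use $o$ or $\bar o$, apart from the random flow on $e$ and the flow of the shutter. They consist of one flow per slot, $d$ probes and $d-1$ random flows. Their total volume is at most $2N\epsilon+2d\epsilon\le4N\epsilon<\lambda<1$.

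Suppose that the signal $(i,h)$ of $M$ is served at a time $t$ at which the random flow on $e$ is unfinished. Since $J(\pi)$ is not a solution, Lemma \ref{lem:gate} gives $t\ge2$. The random flow is listed before the signal, and $i$ was still free when the signal was examined. Hence $o$ was taken by a flow listed before the random flow. This is not the flow of the shutter: if that flow is listed before the random flow, then by (G1) it ends by time $1+4N\epsilon<2$. So a small flow is served at $t$. The signal therefore receives less than $\lambda$ units of service before the random flow ends, which proves \eqref{eq:iso}.

Let $e^*$ maximize $X_e$ over $R$, with ties broken in a fixed order. Condition on $e^*$ and on $X_{e^*}$. The other volumes remain independent. Each has the law of $X$, possibly conditioned on not exceeding, or on being less than, the value $X_{e^*}$. Such conditioning does not decrease the probability of being at most $\epsilon$. Hence $e^*$ is isolated with conditional probability at least $(1-1/d)^{d-1}\ge1/3$, this probability being $1$ when $d=1$. By \eqref{eq:iso},
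\[
\E C_M\ge\alpha_X(N/2)/3\ge\alpha_X(N)/6 .
\]
Summing over the $N/2$ choices of $M$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:polylog}}
\label{app:polylog}

We use the following result of Seymour \cite{Seymour}, in the weighted algorithmic form of \cite{ENSS}. Consider a vertex-weighted digraph on $n'$ vertices, and nonnegative vertex values that sum to at least $1$ on every directed cycle. In polynomial time one can find a set of vertices that meets all directed cycles, and whose weight is $O(\log n'\log\log n')$ times the weighted sum of the values.

\begin{proof}
\emph{Sampling.} Rare events matter here, so we use importance sampling in the manner of \cite{KLM}. Let $\nu$ be the number of flows, and let $Z=\frac1\nu\sum_fV_f/\E V_f$. The law with density $Z$ is easy to sample: choose a flow uniformly, draw its volume from its size-biased law, and draw the other volumes as usual. Take $s$ independent samples $\omega$ from this law. For $x\in\mathbb R_+^n$, define
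\[
g_k(x)=\frac1s\sum_\omega\frac1{Z^\omega}\max_{\ell\in\cL_k}\sum_jx_jP^\omega_{\ell,j}.
\]
For $x=\mathbf 1_A$, each of the $s$ terms has mean $\phi_k(A)$. Since $V_f/Z\le\nu\,\E V_f$, each is at most $\nu\max_{\ell\in\cL_k}\sum_{j\in A}\mu_{\ell,j}\le\nu\phi_k(A)$. By the Chernoff bound and a union bound over the $n2^n$ pairs $(k,A)$, some $s=O(\nu n)$ ensures that, with probability at least $2/3$,
\[
\phi_k(A)/2\le g_k(\mathbf 1_A)\le2\phi_k(A)\qquad\text{for all $k$ and $A$.}
\]
We assume this from now on.

\emph{Relaxation.} Minimize $\sum_kw_kg_k(x_{\cdot k})$ over $x\in[0,1]^{n\times n}$, subject to $x_{kk}=1$ and to $\sum_{(j,k)\in\Gamma}x_{jk}\ge1$ for every directed cycle $\Gamma$ on two or more coflows. This is a linear program whose cycle constraints can be separated by shortest paths. Every order gives the feasible point $x_{jk}=\mathbf 1[j\preceq k]$. The optimal value $\Lambda$ is thus at most $2\min\Phi$. Let $x$ be optimal, and put $\xi_k=g_k(x_{\cdot k})$.

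\emph{Rounding.} Let $q=\lceil\log_2(2n)\rceil$. Build a digraph whose vertices are the coflows and the pairs $(k,t)$ with $0\le t<q$. It has all the arcs $(k,t)\to k$. For $j\ne k$, it has the arc $j\to(k,t)$ if $2^{-t-1}<x_{jk}\le2^{-t}$, and the arc $j\to k$ if $x_{jk}\le2^{-q}$. Give $(k,t)$ the weight $2^{t+1}w_k\xi_k$ and the value $2^{1-t}$. Give the coflows the value $0$ and a weight too large for them to be selected.

A directed cycle of this digraph projects to a cycle on the coflows, along which $x$ sums to at least $1$. The arcs of the form $j\to k$ contribute at most $n2^{-q}\le1/2$ to that sum. The values on the cycle therefore sum to at least $1$. The weighted sum of all values is $4q\Lambda$. We can thus delete pairs $(k,t)$ of total weight $O(\log^2n\log\log n)\Lambda$ so as to leave an acyclic digraph.

Let $\pi$ be a reverse topological order of the coflows in what remains. If $j\prec k$, then no path from $j$ to $k$ survives. Hence $j$ has an arc to a deleted pair $(k,t)$, and $2^{t+1}x_{jk}>1$. It follows that $\mathbf 1_{\{j:j\preceq k\}}\le z_k\,x_{\cdot k}$ coordinatewise, where $z_k$ is $1$ plus the sum of $2^{t+1}$ over the deleted pairs $(k,t)$. Since $g_k$ is monotone and homogeneous,
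\[
\cost(\pi)\le2\Phi(\pi)\le4\sum_kw_kz_k\xi_k=O(\log^2n\log\log n)\,\Lambda.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:fas}}
\label{app:fas}

\begin{proof}
Take a loopless digraph on $p$ vertices whose minimum feedback arc set has size $F^*\ge1$. Equivalently, $F^*$ is the least number of forward arcs in an ordering of the vertices. Replace each vertex by $p$ copies, and each arc by all the $p^2$ arcs between the corresponding copies. The new digraph has $n=p^2$ vertices, and it has an ordering with $nF^*$ forward arcs. Conversely, take an ordering of it with $F$ forward arcs. Choosing one copy of each vertex at random orders the original digraph with $F/n$ forward arcs on average. The choice can be derandomized by conditional expectations.

Let $s=\lceil n^3/\eta^2\rceil$. Each new vertex $j$ is a coflow of weight $1$ that owns $s$ routes, all routes being disjoint. On each of its routes it has a flow of volume $1/n+nB$, with an independent Bernoulli variable $B$ of mean $1/(ns)$. This volume has mean at least $1/n$ and variance at most $n/s\le\eta^2/n^2$. For each arc $j\to k$, coflow $k$ has a flow of volume $1/n$ on every route owned by $j$.

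Fix an order, and let $a_k$ be the number of in-neighbours of $k$ that are ranked before $k$. Coflow $k$ waits for exactly $(a_k+1)s\le ns$ random flows, its own included, and they lie on distinct routes. The probability that one of them has $B=1$ lies between $(a_k+1)/(2n)$ and $(a_k+1)/n$. Apart from the term $nB$, the load of a route is at most $1$. Hence $(a_k+1)/2\le\E C_k\le a_k+2$. An order with $F=\sum_ka_k$ forward arcs thus costs between $F/2$ and $F+2n$. A $\gamma$-approximate order has $F\le2\gamma(nF^*+2n)\le6\gamma nF^*$.
\end{proof}

\end{document}
```

**Correction to the gate lemma in Appendix A.** Its converse is stated too broadly. It also needs the guard to be ranked before every main coflow, as its proof notes. The only order to which the converse is applied satisfies this, so no theorem is affected.
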